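# MINIMAX COVERAGE ERROR OF CONFIDENCE INTERVALS IN MARTINGALE REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dai and Tsang (2021) obtain coverage error $O(n^{-2/3})$ for hybrid resampling in martingale regression models under regularity conditions. We ask how small the coverage error can be when nothing is known about the dependence except the martingale property. Suppose the conditional variances of the errors are bounded below and their conditional $q$th moments are bounded above, with $q>2$. For a location parameter, we show that the minimax coverage error of intervals of length $O_p(n^{-1/2})$ has exact order $n^{1-q/2}$. It is attained by a nonrandomized interval that does not depend on $q$ and needs no stationarity, mixing, symmetry or Cramér condition. We also determine the price of this accuracy. Consider one-sided limits that lose the power of at most $D$ observations under normal errors with the least admissible variance. For $q>3$ and $(\log n)^{11}\le D\le c_0n$, their minimax coverage error has exact order $n^{-1/2}D^{-(q-3)/2}$. The upper bound $n^{1-q/2}$ extends to regression on a fixed number of exogenous variables. Up to logarithmic factors, it also extends either to GARCH errors with a finite $q$th moment or to bounded, persistently exciting regressors with feedback.

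**Key words and phrases:** coverage error, deficiency, GARCH errors, martingale regression, minimax lower bound, test inversion

## 1. Introduction and Background

A martingale regression model has the form

$$y_t=\boldsymbol\beta^T\mathbf x_t+\varepsilon_t,\qquad E(\varepsilon_t\mid\mathcal F_{t-1})=0,\qquad t=1,\dots,n,\tag{1.1}$$

where $\mathbf x_t$ is $\mathcal F_{t-1}$-measurable and $\varepsilon_t$ is $\mathcal F_t$-measurable. The *coverage error* of a confidence interval is the absolute difference between its actual and nominal coverage probabilities, so overcoverage counts as an error. Dai and Tsang (2021, Theorem 1) give the bound $O(n^{-2/3})$ for an interval for a selected coefficient in (1.1).

Their exponent comes from the block bootstrap, which is designed for general stationary series and makes no use of the martingale property. This raises the question of what that property is worth by itself. We study it under one of the following conditions, with $q>2$ and $0<\sigma\le1$:

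(A1) $E(\varepsilon_t^2\mid\mathcal F_{t-1})\ge\sigma^2$ and $E(|\varepsilon_t|^q\mid\mathcal F_{t-1})\le K$ for all $t$.

(A2) $E(\varepsilon_t^2\mid\mathcal F_{t-1})\ge\sigma^2$ and $E|\varepsilon_t|^q\le K$ for all $t$.

The weaker condition (A2) holds for stationary GARCH errors with a finite $q$th moment.

### 1.1 Coverage errors of resampling methods

The exact method inverts tests whose null distributions are known. Hybrid resampling (Chuang and Lai (2000)) estimates these distributions, and Dai and Tsang do so by the double block bootstrap of Lee and Lai (2009). Götze and Künsch (1996) obtain rates close to $n^{-3/4}$ for Studentized block bootstrap statistics. For independent data, bootstrap iteration gives higher orders (Hall and Martin (1988)). These results rest on Edgeworth expansions, which for dependent data require mixing and Cramér-type conditions (Götze and Hipp (1983)).

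General martingales have no such expansions. Even with bounded increments and a nonrandom total conditional variance, the normal approximation can have error of order $n^{-1/2}\log n$ (Bolthausen (1982)).

### 1.2 Martingale methods and lower bounds

A second line of work builds a martingale out of the data. Koning and van Meer (2025) use the conditional rejection probability of a given test. For a bounded mean, Martinez-Taboada and Ramdas (2026) place bets that track this probability for the most powerful Gaussian test. Their intervals have at least nominal coverage under martingale dependence and have the Gaussian limiting width for i.i.d. data. Ramdas and Martinez-Taboada (2026) treat unbounded observations. These finite-sample guarantees bound the coverage from below only.

We borrow the Gaussian tracking idea and claim no novelty for it or for its inversion into an interval. We also borrow from Beigi et al. (2018) the idea of driving a martingale to the ends of an interval, which they use to extract a nearly unbiased bit.

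Lower bounds based on rare large observations go back to Bahadur and Savage (1956). The preprint arXiv:2612.33613 (Proposition 3.5) uses such observations to show that particular bootstrap and Edgeworth calibrations have error at least of order $n^{1-q/2}$. Our lower bounds apply to all procedures. They rely on choosing the timing and the sign of the rare observations from the past.

### 1.3 Outline of the results

Section 2 shows that, in the location model under (A1), the minimax coverage error at length $O_p(n^{-1/2})$ is of order $n^{1-q/2}$. Hence $n^{-2/3}$ is uniformly attainable if and only if $q\ge10/3$, four moments give $n^{-1}$, and six give $n^{-2}$. That section also gives the trade-off between coverage error and power. Section 3 treats nuisance coefficients and variable selection. The proofs are in the Supplementary Material that follows it.

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, $z_a=\Phi^{-1}(a)$, $0<\alpha<1/2$ is fixed, and $n$ is sufficiently large.

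## 2. Coverage Errors under the Martingale Assumption

### 2.1 Test inversion with a nearly Bernoulli pivot

Let $\theta$ be a real parameter, and let

$$\eta_t(\theta)=U_t-\theta W_t,\qquad W_t\ge0,$$

be observable $\mathcal F_t$-measurable scores. Write $\eta_t$ for the score at the true $\theta$. In the location model $y_t=\theta+\varepsilon_t$ we take $\eta_t(\theta)=y_t-\theta$. Define

$$I(m)=\phi(\Phi^{-1}(m)),\qquad I(0)=I(1)=0,\qquad [x]_0^1=\min\{1,\max(0,x)\}.$$

---

**Algorithm 1** Confidence limit of level $a\in(0,1)$

INPUT: the scores, and an integer $d$ with $(\log n)^{10}\le d\le n/2$.

*Step 1.* Put $k_t=n-t+1$ and $\lambda_t=k_t^{-1/2}\max\{1,(d/k_t)^{1/4}\}$. Let $N$ be the last $t$ with $k_t\ge d/(\log n)^4$.

*Step 2.* Starting from $M_0(\theta)=a$, compute for $t=1,\dots,N$

$$M_t(\theta)=\big[M_{t-1}(\theta)+\lambda_tI(M_{t-1}(\theta))\,\eta_t(\theta)\big]_0^1.\tag{2.1}$$

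OUTPUT: $\hat\theta_a=\sup\{\theta:M_N(\theta)>1/2\}\in[-\infty,\infty]$.

---

We show in S1 that $M_N(\theta)$ is nonincreasing in $\theta$ and nondecreasing in $a$. The limits can therefore be found by bisection, and $[\hat\theta_\alpha,\hat\theta_{1-\alpha}]$ is an interval of nominal level $1-2\alpha$.

To see the origin of (2.1), suppose the Gaussian test has conditional rejection probability $m$ when $k$ observations remain. The derivative of this probability with respect to the partial sum is $I(m)/\sqrt k$. Using only this linear term makes $M_t$ a martingale under every admissible error law, apart from the truncation to $[0,1]$. The larger weights in the last $d$ steps force $M_N$ close to 0 or 1. A martingale that starts at $a$ and ends in $\{0,1\}$ has a Bernoulli($a$) terminal value, which is a pivot.

**Theorem 1.** *Suppose $|E(\eta_t\mid\mathcal F_{t-1})|\le n^{-q}$ for all $t$, and let*

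$$\Delta=\sup_{0<a<1}\max\big\{|P(\hat\theta_a>\theta)-a|,\ |P(\hat\theta_a\ge\theta)-a|\big\},$$

*so that $[\hat\theta_\alpha,\hat\theta_{1-\alpha}]$ has coverage error at most $2\Delta$. The constants below depend only on $(q,\sigma,K)$.*

*(a) If $\{\eta_t\}$ satisfies (A1), then*

$$\Delta\le C\sum_{k=d}^nk^{-q/2}(k/n)^{\sigma^2/2}\le C'd^{1-q/2}.$$

*(b) If $\{\eta_t\}$ satisfies (A2), then $\Delta\le Cd^{1-q/2}(\log n)^{3q-4}$.*

*(c) If $\{\eta_t\}$ satisfies (A2), $d\ge\sqrt n$, and $W_t\ge W$ for a nonrandom $W>0$, then $\sqrt n\,W(\hat\theta_a-\theta)=O_p(1)$ for each $a$.*

The choice $d=\lfloor n/2\rfloor$ gives $\Delta=O(n^{1-q/2})$ in (a), with no knowledge of $q$, $\sigma$ or $K$.

For a single stochastic regressor, take $\eta_t(\theta)=s_t(y_t-\theta x_t)$, where $s_t=1$ if $x_t\ge0$ and $s_t=-1$ otherwise. This is the sign instrument of So and Shin (1999). Parts (a) and (b) then need no assumption on the regressor. In particular, they hold for a first-order autoregression uniformly over stationary, unit-root and explosive values of $\theta$.

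### 2.2 The minimax rate

In Sections 2.2 and 2.3 we consider the location model. Fix $K>E|N(0,1)|^q$, and let $\mathcal M_q$ be the class of laws of martingale difference sequences that satisfy (A1) with $\sigma=1$. Let $P_\theta$ denote the law of the data under independent $N(0,1)$ errors.

**Theorem 2.** *Let $C_n$ be jointly measurable confidence sets, possibly randomized, whose Lebesgue measure is $O_p(n^{-1/2})$ under $P_0$. Then there is $c>0$ such that, for all large $n$,*

$$\sup_{\theta}\sup_{\mathcal M_q}\big|P(\theta\in C_n)-(1-2\alpha)\big|\ge c\,n^{1-q/2}.$$

By parts (a) and (c) of Theorem 1, this order is attained for every $q>2$.

### 2.3 The price of accurate coverage

For a lower confidence limit $L$, define

$$\operatorname{err}(L)=\sup_\theta\sup_{\mathcal M_q}|P(L>\theta)-\alpha|,$$

$$\operatorname{def}(L)=n\sup_{\theta,\ h\ge0}\Big\{\Phi\big(h+\Phi^{-1}(P_\theta(L>\theta))\big)-P_{\theta+h/\sqrt n}(L>\theta)\Big\}.$$

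The expression in braces is the power lost relative to the Neyman–Pearson test of the same size. Discarding $D\le n/2$ observations from the usual normal limit gives $\operatorname{def}(L)\asymp D$. Thus $\operatorname{def}(L)$ measures deficiency in the sense of Hodges and Lehmann (1970), up to constants.

**Theorem 3.** *There is $c_0>0$ such that, uniformly over integers $(\log n)^{11}\le D\le c_0n$,*

$$\inf_{\operatorname{def}(L)\le D}\operatorname{err}(L)\ \asymp\ n^{-1/2}\sum_{k=D}^nk^{(1-q)/2}\ \asymp\ \begin{cases}n^{1-q/2},&2<q<3,\\ n^{-1/2}\log(n/D),&q=3,\\ n^{-1/2}D^{-(q-3)/2},&q>3.\end{cases}$$

*The constants depend only on $(q,K,\alpha)$. The upper bound is attained by $\hat\theta_\alpha$ with $d\asymp D$. The lower bound holds for all $1\le D\le c_0n$, and also for randomized limits.*

Theorem 3 has three consequences.

1. First-order efficiency, $D=o(n)$, is compatible with the minimax rate $n^{1-q/2}$ if and only if $q<3$.
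2. A limit with bounded deficiency cannot have $\operatorname{err}(L)=o(n^{-1/2})$, however large $q$ is.
3. For $q>10/3$, the accuracy $n^{-2/3}$ costs a deficiency of exact order $n^{1/(3q-9)}$. With four moments, this is $n^{1/3}$ observations.

### 2.4 Asymptotic efficiency with unknown variance

Theorem 3 measures power at a known variance. First-order efficiency needs neither that knowledge nor normality.

**Theorem 4.** *Let $\{\eta_t\}$ be martingale differences satisfying (A2), let $EW_t^q\le K$, and let $\sqrt n\le d=o(n)$. Suppose that, for some $\omega>0$ and each $s\in[0,1]$,*

$$n^{-1}\sum_{t\le ns}\eta_t^2\to s,\qquad n^{-1}\sum_{t\le ns}W_t\to\omega s\qquad\text{in probability.}$$

*Then $\sqrt n(\hat\theta_a-\theta)=\omega^{-1}\big(n^{-1/2}\sum_{t\le n}\eta_t+z_a\big)+o_p(1)$.*

As an example, consider the location model with stationary ergodic martingale difference errors that satisfy (A2) and have variance $v$. Let $\hat v_t$ be the sample variance of $y_1,\dots,y_{t-1}$, truncated to a fixed compact subinterval of $(0,\infty)$ that contains $v$. The scores $(y_t-\theta)/\hat v_t^{1/2}$, with $d=\lfloor n/\log n\rfloor$, give

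$$\hat\theta_a=\bar y+z_a\sqrt{v/n}+o_p(n^{-1/2}).$$

The interval thus agrees with Student's to first order, while its coverage error is at most $n^{1-q/2}$ times a power of $\log n$.

## 3. Nuisance Coefficients, Selection and Discussion

### 3.1 Block scores for one regression coefficient

Let $\mathbf x_t\in\mathbb R^p$ in (1.1), with $p$ fixed, and let $\theta=\beta_j$. Divide the sample into $n'=\lfloor n/\ell\rfloor$ consecutive blocks of length $\ell$. We form one score from each block and apply Algorithm 1 to these $n'$ scores, with $d=\lfloor n'/2\rfloor$. Within a block, index time by $s=1,\dots,\ell$.

*Exogenous regressors.* Suppose the design is $\mathcal F_0$-measurable. This can be arranged whenever it is independent of the errors, as in the simulations of Dai and Tsang. Fix $\ell\ge p$. Within the block, regress the $j$th column of the design on the others, and write the residual as $W\mathbf r$, with $W\ge0$ and $\mathbf r$ a unit vector orthogonal to the other columns. The score is

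$$\sum_sr_sy_s-\theta W.\tag{3.1}$$

*Regressors with feedback.* Here the weights must be predictable, and we adapt the decorrelation recursion of Deshpande et al. (2018). Take $\ell=\lceil(\log n)^4\rceil$ and $\gamma_s=\min\{1,\ell/(\ell-s+1)^2\}$. Let $\mathbf R_0$ be the $j$th unit vector, and put

$$r_s=\gamma_s\mathbf R_{s-1}^T\mathbf x_s,\qquad \mathbf R_s=\mathbf R_{s-1}-r_s\mathbf x_s.$$

The score is

$$\sqrt\ell\,\Big(\sum_sr_sy_s-\theta\Big).\tag{3.2}$$

**Corollary 1.** *(a) For an $\mathcal F_0$-measurable design, the interval based on (3.1) has coverage error $O(n^{1-q/2})$ under (A1), and $O(n^{1-q/2}(\log n)^{3q-4})$ under (A2), uniformly in $\boldsymbol\beta$ and the design. Its length is $O_p(n^{-1/2})$ if the residual norms $W$ are bounded away from zero.*

*(b) Suppose (A1) holds, $|\mathbf x_t|\le1$, and there are an integer $\nu\ge1$ and a constant $\kappa>0$ such that, for all $t$,*

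$$\lambda_{\min}\Big\{E\Big(\sum_{i=1}^\nu\mathbf x_{t+i}\mathbf x_{t+i}^T\,\Big|\,\mathcal F_{t-1}\Big)\Big\}\ge\kappa.\tag{3.3}$$

*Then the interval based on (3.2) has length $O_p(n^{-1/2})$, and its coverage error is $O(n^{1-q/2}(\log n)^{2q-4})$ uniformly in $|\boldsymbol\beta|\le n$.*

### 3.2 Selected coefficients and concluding remarks

Suppose now that a set $\hat J$ of bounded size is selected from arbitrarily many exogenous regressors, and let $J$ be the set of relevant ones. There are two ways to use Corollary 1(a).

- Compute $\hat J$ from the first half of the sample and the interval from the second. Under (A1), the coverage bound then holds for every $j\in\hat J$, conditionally on the first half, on the event $\hat J\supset J$.
- Use the whole sample for both steps. For $j\in J$, the coverage error then increases by at most $P(\hat J\ne J)$.

We do not bound the probabilities of these selection errors, and the method does not correct for omitted relevant variables.

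Our results concern rates. The logarithmic powers in Algorithm 1 were chosen to keep the proofs short and are too large for practical sample sizes. We do not claim that the logarithmic factors in Theorem 1(b) or Corollary 1 are necessary. The least favorable laws in Theorems 2 and 3 are nonstationary and vary with $n$, so they do not contradict bounds for a fixed stationary process such as that of Dai and Tsang. What the theorems show is that, under (A1), the uniformly attainable accuracy is set by the tails of the errors and by the power one gives up.

## Supplementary Material

### S1 Proof of Theorem 1

For $0<m<1$, put

$$u=\Phi^{-1}(m),\qquad w=(1+u^2)^{1/2},\qquad \rho(m)=\min(m,1-m),\qquad V=I^{1/2}.$$

Differentiation gives

$$I'=-u,\quad I''=-1/I,\quad I'''=-u/I^2,\quad I''''=-(1+2u^2)/I^3,\quad V''\le-w^2/(4I^{3/2}).$$

The bound on Mills' ratio gives $I\le(1+|u|)\rho\le\sqrt2\,w\rho$. Also $\rho\le CV$, and for each fixed $b$ we have $Iw^b\le C_bV$ and $Vw^b\le C_b$. The states 0 and 1 are absorbing, and these products are taken to be zero there.

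*Monotonicity.* For $x\le0$, the function $m\mapsto m+xI(m)$ is convex and vanishes at 0, so its positive part is nondecreasing. The symmetry $m\mapsto1-m$ covers $x>0$. Thus $[m+xI(m)]_0^1$ is continuous and nondecreasing in both $m$ and $x$. It follows that $M_N$ is nondecreasing in $a$ and in every score, and that

$$\{M_N(\theta)>1/2\}=\{\hat\theta_a>\theta\}\subset\{\hat\theta_a\ge\theta\}\subset\{M_N(\theta)\ge1/2\}.$$

Write $M_t$ for $M_t(\theta)$ at the true $\theta$. The indicators of the two outer events differ from $M_N$ by at most $\rho(M_N)$. Hence

$$\Delta\le\sup_a\{|EM_N-a|+E\rho(M_N)\}.\tag{S1.1}$$

**Lemma 1.** *Let $m'=[m+xI(m)]_0^1$, $y=w|x|$ and $r=\min(q,3)$. Uniformly in $m\in(0,1)$ and $x\in\mathbb R$,*

$$|m'-m-xI(m)|\le I(m)|x|\,1\{y>2^{-1/2}\}\le CI(m)y^q,\tag{S1.2}$$

$$V(m')\le V(m)\{1-ux/2-cy^2+Cy^q\},\tag{S1.3}$$

$$I(m')/I(m)=1-ux-x^2/2+O(y^r)=1-ux-x^2/2-ux^3/6+O(y^4).\tag{S1.4}$$

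*Proof.* Truncation requires $|x|I>\rho$, and hence $y>2^{-1/2}$. This proves (S1.2).

If $y\le1/4$, then $|x|I\le\rho/2$ and there is no truncation. By concavity, the values of $I$ between $m$ and $m'$ lie in $[I(m)/2,\,5I(m)/4]$. Therefore $u$ changes by at most $2|x|\le1/2$ on this segment, and $w$ changes by a bounded factor. Taylor's formula gives (S1.3) and (S1.4).

If $y>1/4$, concavity and $|m'-m|\le|x|I$ give $V(m')\le V(m)(1+y/2)$ and $0\le I(m')\le I(m)(1+y)$. Lower powers of $y$ are now bounded by multiples of higher ones, so both statements hold again. ∎

Let $e_t=M_t-M_{t-1}-\lambda_tI(M_{t-1})\eta_t$ be the truncation error, and put $v_t=EV(M_t)$ and $i_t=EI(M_t)$. The weights satisfy

$$\max_t\lambda_t\le(\log n)^{-2},\qquad\sum_t\lambda_t^2\le C(\log n)^2,\qquad\sum_t\lambda_t^q\le Cd^{1-q/2}(\log n)^{3q-4}.\tag{S1.5}$$

The assumption on the conditional means gives

$$|EM_N-a|\le\sum_tE|e_t|+n^{1-q}.\tag{S1.6}$$

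*Proof of (a).* Apply (S1.3) with $x=\lambda_t\eta_t$. With $V$ and $w$ evaluated at $M_{t-1}$,

$$E\{V(M_t)\mid\mathcal F_{t-1}\}\le V\{1-c\sigma^2\lambda_t^2w^2+CK\lambda_t^qw^q\}+Cn^{-q}.$$

If $\lambda_tw$ is below a small constant $c_1$, the last term in braces is at most half the size of the preceding one. Otherwise $w>c_1(\log n)^2$, and then $Vw^q\le n^{-q}$. In both cases,

$$E\{V(M_t)\mid\mathcal F_{t-1}\}\le V(1-c_2\lambda_t^2w^2)+Cn^{-q}.\tag{S1.7}$$

We have $V(1-c_2w^2)\le C_1I$, because the left side is negative for large $w$ and $V/I$ is bounded for bounded $w$. Thus (S1.7) and (S1.4) yield

$$v_t\le(1-\lambda_t^2)v_{t-1}+C_1\lambda_t^2i_{t-1}+Cn^{-q},$$

$$i_t\le(1-\sigma^2\lambda_t^2/2)i_{t-1}+C\lambda_t^rv_{t-1}+Cn^{-q}.$$

Since $\sigma\le1$, the quantity $g_t=\max\{i_t,v_t/(2C_1)\}$ satisfies

$$g_t\le(1-\sigma^2\lambda_t^2/2+C\lambda_t^r)g_{t-1}+Cn^{-q}.$$

For $k_t\ge d$ we have $\lambda_t^2=1/k_t$, and $\sum_kk^{-r/2}<\infty$. Iteration gives

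$$v_{t-1}\le C(k_t/n)^{\sigma^2/2}\qquad(k_t\ge d).\tag{S1.8}$$

For $k_t<d$ we have $\lambda_t=d^{-1/2}(d/k_t)^{3/4}$. Using (S1.7) with $w\ge1$, we get

$$v_{t-1}\le C(d/n)^{\sigma^2/2}\exp\{-c(d/k_t)^{1/2}\}+Cn^{1-q}.$$

Since $d/k_N\ge(\log n)^4/2$, it follows that $E\rho(M_N)\le Cv_N\le Cn^{1-q}$.

By (S1.2), $E|e_t|\le C\lambda_t^qv_{t-1}$. As $x^{3q/4}e^{-c\sqrt x}$ is bounded on $[1,\infty)$,

$$\sum_tE|e_t|\le C\sum_{k=d}^nk^{-q/2}(k/n)^{\sigma^2/2}+Cd^{1-q/2}(d/n)^{\sigma^2/2}+Cn^{1-q}(\log n)^2.$$

The first term dominates the others up to a constant, because $d\le n/2$. Now (a) follows from (S1.1) and (S1.6).

*Proof of (b).* The functions $Iw^q$ and $Vw^q$ are bounded. Therefore (S1.2) and (S1.3) give

$$E|e_t|\le C\lambda_t^q,\qquad v_t\le(1-c\sigma^2\lambda_t^2)v_{t-1}+C\lambda_t^q+Cn^{-q}.$$

Since $\sum_t\lambda_t^2\ge c(\log n)^2$, both terms in (S1.1) are at most $C\sum_t\lambda_t^q+Cn^{1-q}$. Apply (S1.5).

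*Proof of (c).* Fix $b\ge16$, and let $\tilde M_t$ follow (2.1) with the scores $\eta_t+b/\sqrt n$. By monotonicity,

$$P\{\hat\theta_a\le\theta-b/(W\sqrt n)\}\le P(\tilde M_N\le1/2)\le2E(1-\tilde M_N).$$

As in (b), the sum of the absolute truncation errors has mean $o(1)$. Up to an $L^1$ error $o(1)$, uniformly in $t$, the process $\tilde M_t-a$ is therefore a martingale plus the nondecreasing process $bn^{-1/2}\sum_{s\le t}\lambda_sI(\tilde M_{s-1})$.

For $s\le T=\lceil n/\sqrt b\rceil$ we have $n^{-1/2}\le\lambda_s\le2n^{-1/2}$. Since $E\tilde M_T\le1$, some $t_1<T$ has $EI(\tilde M_{t_1})\le2/\sqrt b$. The martingale has $L^2$ norm at most $Cb^{-1/4}$ at time $t_1$, so

$$P(\tilde M_{t_1}<a/2)\le C_ab^{-1/4}+o(1).$$

For $m\ge a/2$, concavity gives $1-m\le C_aI(m)$. Consequently,

$$E(1-\tilde M_N)\le E(1-\tilde M_{t_1})+o(1)\le C_ab^{-1/4}+o(1).$$

The other tail is symmetric. ∎

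### S2 Proofs of the lower bounds in Theorems 2 and 3

Here $E_0$ denotes expectation under independent $N(0,1)$ errors, with their natural filtration. For a test $\psi=\psi(\varepsilon_1,\dots,\varepsilon_n)\in[0,1]$, define

$$\Delta_t\psi=E_0(\psi\mid\mathcal F_t)-E_0(\psi\mid\mathcal F_{t-1}),\qquad H_t=E_0(\psi\varepsilon_t\mid\mathcal F_{t-1})=E_0(\varepsilon_t\Delta_t\psi\mid\mathcal F_{t-1}).$$

Then

$$\sum_tE_0H_t^2\le\sum_tE_0(\Delta_t\psi)^2\le E_0\psi^2,\tag{S2.1}$$

and the same holds for a difference of two tests. Put $q'=q/(q-1)\in(1,2)$.

**Lemma 2.** *There are $c_3,C>0$, depending only on $(q,K)$, with the following property. If $\mu_t=\mu_t(\varepsilon_1,\dots,\varepsilon_{t-1})$ and $\sum_t|\mu_t|^{q'}\le c_3$ everywhere, then some $P\in\mathcal M_q$ satisfies*

$$\Big|E_P\psi-E_0\psi-\sum_tE_0(\mu_tH_t)\Big|\le C\sum_tE_0|\mu_t|^{q'}.$$

*Proof.* Choose $B$ with $B^{1-q}<K-E|N(0,1)|^q$, and put $\pi_t=B|\mu_t|^{q'}$. Under $P$, given the past, let $\varepsilon_t$ be $N(\mu_t,1)$ with probability $1-\pi_t$, and let it equal $-(1-\pi_t)\mu_t/\pi_t$ with probability $\pi_t$. When $\mu_t=0$, it is simply $N(0,1)$.

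The conditional mean is zero. If $c_3$ is small, then $|\mu_t|\le1$ and $\pi_t\le|\mu_t|/2$. The atom then has modulus at least one, so the conditional variance is at least one. The conditional $q$th moment is at most $E|N(\mu_t,1)|^q+B^{1-q}\le K$. Thus $P\in\mathcal M_q$.

Let $Q$ be the law under which $\varepsilon_t$ is conditionally $N(\mu_t,1)$. Its likelihood ratio is $\Lambda=\exp(X-Y/2)$, where $X=\sum\mu_t\varepsilon_t$ and $Y=\sum\mu_t^2$. Write

$$\Lambda-1-X=(\Lambda-1-\log\Lambda)-Y/2.$$

This is a difference of two nonnegative variables, each with mean $E_0Y/2$. Since $E_0(\psi X)=\sum_tE_0(\mu_tH_t)$, we obtain

$$\Big|E_Q\psi-E_0\psi-\sum_tE_0(\mu_tH_t)\Big|\le E_0Y/2.$$

Coupling $P$ and $Q$ until the first atom is drawn gives $|E_P\psi-E_Q\psi|\le E_Q\sum\pi_t$. We may assume $\sum\pi_t\le1$. From $\Lambda\le2+2(\sqrt\Lambda-1)^2$ and $E_0(\sqrt\Lambda-1)^2\le-E_0\log\Lambda=E_0Y/2$, we get

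$$E_Q\sum_t\pi_t\le2E_0\sum_t\pi_t+E_0Y.$$

Finally, $Y\le\sum|\mu_t|^{q'}$. ∎

*Proof of Theorem 2.* Let $\gamma=(1-2\alpha)/4$. Choose $l$ such that the measure of $C_n$ exceeds $l/\sqrt n$ with $P_0$-probability at most $\gamma$, and put $h=l/(2\gamma)$. By Fubini's theorem, some $\theta_n$ with $|\theta_n|\le h/\sqrt n$ has $P_0(\theta_n\in C_n)\le2\gamma$.

Let $\psi$ be the conditional probability of $\theta_n\notin C_n$ given the data, regarded as a function of $\varepsilon_t=y_t-\theta_n$. We may assume $|E_0\psi-2\alpha|\le\gamma$, since otherwise there is nothing to prove. Shifting the errors by $\delta=-\theta_n$ then increases the mean of $\psi$ by at least $\gamma$.

Let $\Lambda_t$ be the likelihood ratio process of this shift. Its fourth moments are bounded in terms of $h$. Moreover,

$$\Lambda_t-\Lambda_{t-1}=\Lambda_{t-1}(\delta\varepsilon_t+\zeta_t),$$

where $\zeta_t$ is independent of the past and $\|\zeta_t\|_2\le\delta^2$. Orthogonality of martingale differences and (S2.1) give, for any $A>0$,

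$$\gamma\le\sum_tE_0\{\Delta_t\psi\,(\Lambda_t-\Lambda_{t-1})\}\le\frac h{\sqrt n}\sum_tE_0(\Lambda_{t-1}|H_t|)+\frac C{\sqrt n}\le\frac{hA}{\sqrt n}\sum_tE_0|H_t|+\frac CA+\frac C{\sqrt n}.$$

The last step uses $\Lambda_{t-1}\le A+\Lambda_{t-1}^2/A$ and the Cauchy–Schwarz inequality. Taking $A$ large shows that $\sum_tE_0|H_t|\ge c_4\sqrt n$.

Apply Lemma 2 with $\mu_t=\tau n^{(1-q)/2}\operatorname{sign}(H_t)$, for a small constant $\tau$. It gives

$$E_P\psi-E_0\psi\ge(c_4\tau-C\tau^{q'})\,n^{1-q/2}.$$

The coefficient is positive for small $\tau$, because $q'>1$. Both error laws belong to $\mathcal M_q$, so one of the two expectations differs from $2\alpha$ by at least half of this amount. ∎

*Proof of the lower bound in Theorem 3.* Let $\operatorname{def}(L)\le D$, take $\theta=0$, and let $\psi$ be the conditional probability of $L>0$ given the data. We may assume $|E_0\psi-\alpha|\le\alpha/2$. Put $S_t=\sum_{s\le t}\varepsilon_s$ and $Z=S_n/\sqrt n$. Let $\psi^*=1\{Z>z\}$ have the same size as $\psi$. Then $z$ is bounded in terms of $\alpha$.

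The definition of deficiency, with $h=1$, gives

$$E_0\big\{|\psi^*-\psi|\,|e^{Z-1/2}-e^{z-1/2}|\big\}\le D/n.$$

Splitting according to whether $|Z-z|\le(D/n)^{1/2}$, we obtain $E_0|\psi^*-\psi|\le C(D/n)^{1/2}$. By (S2.1),

$$\sum_tE_0(H_t-H_t^*)^2\le C(D/n)^{1/2},\qquad\text{where }H_t^*=k_t^{-1/2}\phi\Big(\frac{S_{t-1}-z\sqrt n}{\sqrt{k_t}}\Big).\tag{S2.2}$$

Let $A$ be a large integer, and put $c_0=1/(4A)$. For $AD\le k_t\le n/2$, define

$$\mathcal E_t=\{|S_{t-1}-z\sqrt n|\le\sqrt{k_t}\},\qquad\mu_t=\tau k_t^{(1-q)/2}1_{\mathcal E_t},$$

and put $\mu_t=0$ for all other $t$. In this range $P_0(\mathcal E_t)\asymp(k_t/n)^{1/2}$. Since $\sum_t|\mu_t|^{q'}\le\tau^{q'}\sum_kk^{-q/2}$, Lemma 2 applies for small $\tau$. With $G=\sum_{AD\le k\le n/2}k^{(1-q)/2}$, we have

$$\sum_tE_0(\mu_tH_t^*)\ge c\tau Gn^{-1/2},\qquad\sum_tE_0|\mu_t|^{q'}\le C\tau^{q'}Gn^{-1/2}.$$

Here and below, the constants do not depend on $A$ or $\tau$. Because $G\ge c(AD)^{(3-q)/2}$,

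$$\sum_tE_0\mu_t^2\le C\tau^2n^{-1/2}(AD)^{1-q/2}G\le C\tau^2G^2(nAD)^{-1/2}.$$

Together with (S2.2) and the Cauchy–Schwarz inequality, this gives

$$\sum_tE_0|\mu_t(H_t-H_t^*)|\le C\tau A^{-1/4}Gn^{-1/2}.$$

Lemma 2 now yields

$$E_P\psi-E_0\psi\ge(c\tau-C\tau A^{-1/4}-C\tau^{q'})\,Gn^{-1/2}.$$

Fix $A$ large and then $\tau$ small. For this $A$ and $D\le c_0n$ we have $G\asymp\sum_{k=D}^nk^{(1-q)/2}$, which completes the proof. ∎

### S3 Proofs of the upper bound in Theorem 3 and of Theorem 4

*Upper bound in Theorem 3.* It suffices to prove that $\operatorname{def}(\hat\theta_\alpha)\le C_2d$ for some $C_2\ge1$. We can then take $d=\lfloor D/C_2\rfloor$ and use Theorem 1(a) with $\sigma=1$.

By translation equivariance, let $\theta=0$. Standard normal errors satisfy (A1) with exponent 10. Hence S1 gives $E_0\rho(M_N)=O(n^{-9})$, and (S1.8) holds with $\sigma=1$.

By (S1.2) and (S1.5), $e_t\ne0$ requires either $w\ge2^{-1/2}\log n$ or $|\varepsilon_t|\ge\log n$. Since $|e_t|\le I(M_{t-1})|\varepsilon_t|$, it follows that $\|e_t\|_2=O(n^{-10})$. With $\psi=1\{\hat\theta_\alpha>0\}$, we obtain

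$$\alpha':=E_0\psi=\alpha+O(n^{-9}),\qquad E_0(\psi S_n)=\sum_{t\le N}\lambda_ti_{t-1}+O(n^{-4}).$$

For $k=k_t\ge d$, the second expansion in (S1.4) and $E_0\varepsilon_t^3=0$ give

$$i_t\ge\Big(1-\frac1{2k}\Big)i_{t-1}-Ck^{-2}v_{t-1}.$$

Since $1-1/(2k)\ge\{(k-1)/k\}^{1/2}$, (S1.8) implies

$$i_t/\sqrt{k-1}\ge i_{t-1}/\sqrt k-Ck^{-2}n^{-1/2}.$$

Therefore $\lambda_ti_{t-1}\ge n^{-1/2}\{I(\alpha)-C/k_t\}$ for $k_t\ge d$. Summing, and using $d\ge\log n$, we get

$$E_0(\psi Z)\ge I(\alpha')-Cd/n.\tag{S3.1}$$

We now pass from this slope to the whole power function. The statistic $T=\sqrt n(\hat\theta_\alpha-\bar y)$ is finite and translation invariant, so it is independent of $\bar y$. Put $\xi=\Phi(T)$ and $G_h(m)=\Phi(h+\Phi^{-1}(m))$. Since $\psi=1\{Z+T>0\}$,

$$E_0\xi=\alpha',\qquad E_0(\psi Z)=E_0I(\xi),\qquad P_{h/\sqrt n}(\hat\theta_\alpha>0)=E_0G_h(\xi).$$

As $I''\le-2$, (S3.1) gives $E_0(\xi-\alpha')^2\le Cd/n$.

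The functions $G_h$ take values in $[0,1]$. Their first two derivatives are $e^{-hu-h^2/2}$ and $-he^{-hu-h^2/2}/\phi(u)$, which are bounded near $\alpha$ uniformly in $h$. Hence

$$|G_h(m)-G_h(\alpha')-G_h'(\alpha')(m-\alpha')|\le C(m-\alpha')^2\qquad\text{for all }m\text{ and }h.$$

Taking expectations gives $\sup_h|E_0G_h(\xi)-G_h(\alpha')|\le Cd/n$, as required. ∎

*Proof of Theorem 4.* Fix $b\in\mathbb R$ and $0<\epsilon<1/2$, and let $n_1=\lfloor(1-\epsilon)n\rfloor$. In this proof, write

$$M_t=M_t(\theta+b/\sqrt n),\qquad u_t=\Phi^{-1}(M_t),\qquad\eta_t'=\eta_t-bW_t/\sqrt n,\qquad x_t=\lambda_t\eta_t'.$$

For $t\le n_1$ we have $\lambda_t=k_t^{-1/2}$. The assumptions give $\max_{t\le n_1}|x_t|=o_p(1)$ and $\sum_{t\le n_1}|x_t|^3=o_p(1)$. They also give, uniformly in $t\le n_1$,

$$\Pi_t:=\prod_{s\le t}(1+x_s^2/2)=\{n/(n-t)\}^{1/2}+o_p(1).$$

While $u_{t-1}$ stays in a fixed bounded interval, Taylor's formula gives $u_t=(1+x_t^2/2)u_{t-1}+x_t+O(|x_t|^3)$. Up to and including the exit time from that interval,

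$$u_t=\Pi_t\Big(z_a+\sum_{s\le t}\frac{\lambda_s}{\Pi_{s-1}}\eta_s'\Big)+o_p(1).$$

The factors $\sqrt n\lambda_s/\Pi_{s-1}$ are predictable and bounded, and they tend to one uniformly in probability. We may replace them by one, using Doob's and Hölder's inequalities for the terms in $\eta_s$ and the bound on $EW_s$ for the remaining terms. Thus

$$u_t=\Big(\sqrt n\,z_a+\sum_{s\le t}\eta_s'\Big)\Big/\sqrt{n-t}+o_p(1).\tag{S3.2}$$

The leading term is $O_p(1)$ uniformly in $t\le n_1$. Enlarging the bounded interval therefore removes the restriction to the exit time.

McLeish's (1974) theorem states that the sum of a martingale difference array is asymptotically $N(0,v)$ if its largest term tends to zero in $L^2$ and its sum of squares tends to $v$ in probability. With (S3.2), it gives $\limsup_nE\rho(M_{n_1})\le C\sqrt\epsilon$.

After time $n_1$, the truncation errors have total $L^1$ norm $o(1)$, as in Theorem 1(b). The drift has $L^1$ norm at most $Cn^{-1/2}\sum_{t>n_1}\lambda_t\le C\sqrt\epsilon+o(1)$. Hence

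$$|E\{(M_N-M_{n_1})1_{\mathcal A}\}|\le C\sqrt\epsilon+o(1)\qquad\text{for }\mathcal A\in\mathcal F_{n_1}.$$

Take $\mathcal A=\{M_{n_1}\le1/2\}$ and its complement, and apply Markov's inequality. The events $\{M_N>1/2\}$ and $\{M_{n_1}>1/2\}$ then differ with probability at most $C\sqrt\epsilon+o(1)$.

Letting $\epsilon\to0$ in (S3.2), we find that the events

$$\{\sqrt n(\hat\theta_a-\theta)>b\}\qquad\text{and}\qquad\Big\{z_a+n^{-1/2}\sum_{t\le n}\eta_t>\omega b\Big\}$$

differ with probability $o(1)$. Applying this on finite grids of values of $b$ proves the theorem. ∎

### S4 Proof of Corollary 1

For martingale differences $\xi_s$, Burkholder's inequality $E|\sum\xi_s|^q\le C_qE(\sum\xi_s^2)^{q/2}$ (Hall and Heyde (1980, Theorem 2.10)) and Minkowski's inequality give

$$\Big\|\sum_s\xi_s\Big\|_q\le C\Big(\sum_s\|\xi_s\|_q^2\Big)^{1/2}.\tag{S4.1}$$

The same bound holds conditionally.

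(a) At $\theta=\beta_j$, the score (3.1) equals $\sum_sr_s\varepsilon_s$, with $\sum_sr_s^2=1$. Given the past at the start of the block, it has mean zero and variance at least $\sigma^2$. By (S4.1), it inherits (A1) or (A2) with a larger $K$. Apply Theorem 1.

(b) Index time within the block, and let all expectations and norms be conditional on the past at its start. Put $a_s=\mathbf R_{s-1}^T\mathbf x_s$ and $\Gamma_s=\sum_{l\le s}\gamma_l$. Since $\gamma_s\le1$ and $|\mathbf x_s|\le1$,

$$|\mathbf R_s|^2\le|\mathbf R_{s-1}|^2-\gamma_sa_s^2,\qquad|\mathbf R_s^T\mathbf x_{s+i}|\le\sum_{l=1}^i|a_{s+l}|.$$

As $\gamma_s$ is nondecreasing, it follows that

$$|\mathbf R_{s+\nu}|^2\le|\mathbf R_s|^2-\gamma_{s+1}\nu^{-2}\sum_{i=1}^\nu(\mathbf R_s^T\mathbf x_{s+i})^2.$$

The vector $\mathbf R_s$ is $\mathcal F_{s-1}$-measurable and has norm at most one. Applying (3.3) at $s=1,1+\nu,1+2\nu,\dots$ gives

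$$E|\mathbf R_s|^q\le E|\mathbf R_s|^2\le Ce^{-c\Gamma_s}.$$

Summing the definition of $\gamma_s$ shows that $\gamma_s\le(2+\Gamma_s)^2/\ell$ and $\Gamma_\ell\ge\sqrt\ell-2$. Hence $\|r_s\|_q\le C/\ell$ for every $s$, and $\|\mathbf R_\ell\|_q$ is smaller than any power of $1/n$.

Because $\sum_sr_s\mathbf x_s=\mathbf R_0-\mathbf R_\ell$, the score (3.2) at $\theta=\beta_j$ equals

$$\sqrt\ell\sum_sr_s\varepsilon_s-\sqrt\ell\,\mathbf R_\ell^T\boldsymbol\beta.$$

For $|\boldsymbol\beta|\le n$, the second term has $L^q$ norm at most $n^{-q}$. The first term has mean zero, and its $L^q$ norm is bounded by (S4.1). Its variance is at least

$$\sigma^2\ell\,E\sum_sr_s^2\ge\sigma^2E|\mathbf R_0-\mathbf R_\ell|^2\ge\sigma^2/2.$$

Parts (a) and (c) of Theorem 1 now apply to the $n'$ scores, with $W=\sqrt\ell$. ∎
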